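# Cluster Points of a Stochastic Augmented Lagrangian Method: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We re-examine the convergence theorem of Wang and Zhang for an augmented Lagrangian method with random models, applied to a convex program over a compact set. Assume that the models are convex and accurate with a fixed positive conditional probability, that the multipliers are bounded, and that the penalty parameter exceeds an explicit threshold. Two short lemmas then show that every cluster point of the iterates, in the sense of convergence in probability, is almost surely optimal. These assumptions are weaker than the original ones. If cluster points are instead taken along each sample path, the original theorem is false, as a one-dimensional example shows. Under our assumptions, the pathwise conclusion does hold when the accuracy probability is one. It also holds for an explicitly selected subsequence when that probability exceeds one half.

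*Mathematics subject classification:* 90C15, 90C25, 49N15.

*Key words:* Stochastic convex optimization, Augmented Lagrangian method, Random models, Cluster points.

## 1. Introduction

The subject of this paper is the stochastic convex program

$$
\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\qquad \text{s.t.}\quad g_i(x)=\mathbb E[G_i(x,\xi)]\le 0,\quad i=1,\dots,p. \tag{1.1}
$$

The set $X_0\subset\mathbb R^n$ is nonempty, compact and convex. The functions $f$ and $g_i$ are convex and continuous on an open convex set $O\supset X_0$, and we put $G=(g_1,\dots,g_p)$. At iteration $k$ only random real-valued models $f^k,G^k$ of $f,G$ are available. Wang and Zhang [11] form the augmented Lagrangian

$$
\mathcal L_r^k(x,\lambda)=f^k(x)+\frac1{2r}\Big(\|[\lambda+rG^k(x)]_+\|^2-\|\lambda\|^2\Big)
$$

and study the following method.

**Algorithm 1.1 (SALM).** Fix $r>0$ and $\lambda^0\in\mathbb R^p$. For $k=0,1,\dots$, draw $f^k,G^k$ and set

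$$
x^{k+1}\in\operatorname*{argmin}_{x\in X_0}\mathcal L_r^k(x,\lambda^k),\qquad \lambda^{k+1}=[\lambda^k+rG^k(x^{k+1})]_+. \tag{1.2}
$$

The scaled multiplier step is

$$
\delta^k=\frac{\lambda^{k+1}-\lambda^k}{r}=\max\Big\{-\frac{\lambda^k}{r},\,G^k(x^{k+1})\Big\}. \tag{1.3}
$$

We write $X^k,\Lambda^k,\Delta^k$ for the random variables whose realizations are $x^k,\lambda^k,\delta^k$. Let $\phi_r^k=\inf_{x\in X_0}\mathcal L^k_r(x,\cdot)$, and let $\phi_r$ be the same function formed from $f,G$. The main result of [11], Theorem 3.2, asserts that *any cluster point of $\{X^k\}$ solves (1.1) almost surely*. Its hypotheses are as follows.

- **(H1)** The models are convex. With conditional probability at least $\alpha$, they satisfy on $O$
$$|f-f^k|\le\kappa_f\|\Delta^k\|^2,\qquad \max\big\{\|G-G^k\|,\big|\|G\|^2-\|G^k\|^2\big|\big\}\le\kappa_g\min\{\|\Delta^k\|,\|\Delta^k\|^2\},$$
where $0<\kappa_g<1/2$.
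- **(H2)** With conditional probability at least $\beta$, $\|\nabla\phi_r(\Lambda^k)-\nabla\phi_r^k(\Lambda^k)\|\le\mu_\phi\|\Delta^k\|$. Moreover $\alpha\beta>r/(\nu+r)$, where $\nu=2\kappa_f/(2+(1+\mu_\phi)^2)$.
- **(H3)** The generalized Slater condition holds, $\phi_r$ is bounded above, and $\phi_r^k\not\equiv-\infty$.
- **(H4)** Almost surely $\|\Lambda^k\|\le M$ for all $k$, and $r>\bar r:=(6\kappa_f+4\kappa_gM)/(1-2\kappa_g)$.

Two of these hypotheses are implicit in the statement in [11]. Convexity of the models is used there in Proposition 2.1. The restriction $r>\bar r$ comes from Theorem 3.1 of [11] and its proof. Example 4.3 below shows that neither can simply be omitted.

A cluster point of a random sequence can be understood in two ways. A *cluster point in probability* is a random variable to which a subsequence with nonrandom indices converges in probability, for instance almost surely. A *pathwise cluster point* is a cluster point of $\{X^k(\omega)\}$ for a fixed $\omega$. Since [11] announces almost sure convergence, the second meaning is presumably the intended one. **With that meaning the theorem is false, so we cannot prove it.** With the first meaning it is true, and we prove it in full.

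The method with exact data was analyzed by Rockafellar [8, 9], who identified it with the dual proximal point algorithm. With zero errors, our Lemma 2.1 is the classical inequality behind that identification; compare also [12, Lemma 2.2]. Combining such an inequality with monotone function values to control the last iterate is a device of Güler [5]. Error tolerances tied to the step length appear in [3, 10]. Models that are accurate with a fixed probability were studied in [1, 2] for trust-region methods, which can reject a step. Algorithm 1.1 accepts every step. Almost sure convergence is proved for other augmented Lagrangian schemes in [7, 12], with unbiased noise and vanishing step sizes. We know of no other proof or correction of the theorem of [11].

The proof in [11] passes through Moreau envelopes, a case analysis of the error in $\phi_r^k$, and an estimate of expected ascent that weighs accurate iterations against inaccurate ones. We work with the ordinary Lagrangian and make no estimate at inaccurate iterations. It is enough that arbitrarily long runs of accurate iterations occur, and that a long run ends near a solution. In particular, we use neither (H2) nor (H3).

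Suppose that the models are convex and accurate with conditional probability at least $\alpha>0$, that $\|\Lambda^k\|\le M$, and that $r>2(\kappa_f+\kappa_gM)$ (Assumption 3.1). Our results are these.

- Along any prescribed infinite set of indices, the iterates almost surely have an optimal pathwise cluster point. Hence every cluster point in probability is almost surely optimal. If $\alpha=1$, so is every pathwise cluster point (Theorem 3.1).
- For $\alpha<1$ the pathwise assertion can fail, even under (H1)–(H4) with unbiased linear models (Example 4.1).
- If $\alpha>1/2$, a rule based only on the observed models selects iterates whose pathwise cluster points are almost surely all optimal (Theorem 4.1). This case includes (H1)–(H4), and no such rule exists for $\alpha=1/2$.

Section 2 contains the two deterministic lemmas, and Section 3 completes the proof of the main theorem. Section 4, on which that proof does not depend, gives the counterexamples and the selection rule. Section 5 concludes.

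**Notations.** The norm $\|\cdot\|$ is Euclidean, and $[y]_+=\max\{y,0\}$. Maxima, inequalities and convexity for vectors are componentwise. The $\sigma$-algebra $\mathcal F^k$ is generated by the models with indices $0,\dots,k$. The algorithm is run without termination, and the minimizers in (1.2) are assumed to exist and to be chosen $\mathcal F^k$-measurably.

## 2. The Dual Problem and Accurate Iterations

This section concerns a single realization of Algorithm 1.1. For $x\in X_0$ and $\lambda\in\mathbb R^p_+$, let

$$
L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle,\qquad \phi(\lambda)=\min_{x\in X_0}L(x,\lambda),
$$

and let $L^k$ be the Lagrangian formed from $f^k,G^k$. A pair $(\bar x,\bar\lambda)\in X_0\times\mathbb R^p_+$ is a *saddle point* if

$$
L(\bar x,\mu)\le L(x,\bar\lambda)\qquad \text{for all } x\in X_0,\ \mu\in\mathbb R^p_+. \tag{2.1}
$$

In that case $\bar x$ solves (1.1). Indeed, letting one component of $\mu$ tend to infinity at a time gives $G(\bar x)\le0$, and $\mu=0$ gives $f(\bar x)\le f(x)$ for every feasible $x$.

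**Definition 2.1.** Fix $\kappa_f,\kappa_g\ge0$. Iteration $k$ is *accurate* if $f^k$ and $G^k$ are convex on $X_0$ and

$$
|f(x)-f^k(x)|\le\kappa_f\|\delta^k\|^2,\qquad \|G(x)-G^k(x)\|\le\kappa_g\|\delta^k\|^2\qquad\text{for all }x\in X_0. \tag{2.2}
$$

An index $t$ *ends an $m$-run* if $t>m$ and the iterations $t-m,\dots,t-1$ are all accurate.

The first lemma bounds the violation of (2.1) in terms of the multiplier step.

**Lemma 2.1.** *If iteration $k$ is accurate, then for all $x\in X_0$ and $\mu\in\mathbb R^p_+$,*

$$
L(x^{k+1},\mu)-L(x,\lambda^{k+1})\le\langle\mu-\lambda^{k+1},\delta^k\rangle+\big(2\kappa_f+\kappa_g\|\mu\|+\kappa_g\|\lambda^{k+1}\|\big)\|\delta^k\|^2. \tag{2.3}
$$

*Proof.* Put $z=x^{k+1}$ and $h(y)=\|[\lambda^k+ry]_+\|^2/(2r)$. The function $h$ is differentiable and nondecreasing in each variable, and $\nabla h(G^k(z))=\lambda^{k+1}$. Compare $z$ with $z+\tau(x-z)$ in (1.2), where $0<\tau\le1$. By convexity of the models,

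$$
0\le\tau\big(f^k(x)-f^k(z)\big)+h\big(G^k(z)+\tau(G^k(x)-G^k(z))\big)-h\big(G^k(z)\big).
$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $L^k(z,\lambda^{k+1})\le L^k(x,\lambda^{k+1})$.

By (1.3), $G^k(z)\le\delta^k$, with equality in every component in which $\lambda^{k+1}$ is positive. Therefore

$$
L^k(z,\mu)-L^k(x,\lambda^{k+1})\le\langle\mu-\lambda^{k+1},G^k(z)\rangle\le\langle\mu-\lambda^{k+1},\delta^k\rangle .
$$

By (2.2), $|L(\cdot,\lambda)-L^k(\cdot,\lambda)|\le(\kappa_f+\kappa_g\|\lambda\|)\|\delta^k\|^2$ on $X_0$. Applying this to the two terms on the left gives (2.3). □

The second lemma says that a long run ends near a saddle point, whatever happened before it began.

**Lemma 2.2.** *Suppose that $\|\lambda^k\|\le M$ for all $k$ and that $c:=r-2(\kappa_f+\kappa_gM)>0$. Let $t_i$ end an $m_i$-run, where $m_i\to\infty$. Then $\delta^{t_i-1}\to0$, and every cluster point of $\{(x^{t_i},\lambda^{t_i})\}$ is a saddle point.*

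*Proof.* Let $B=\{\mu\in\mathbb R^p_+:\|\mu\|\le M\}$, which contains $\lambda^k$ for all $k\ge1$. Let $k\ge1$ be accurate. In (2.3), take $x$ to minimize $L(\cdot,\lambda^{k+1})$ and use $\phi(\mu)\le L(x^{k+1},\mu)$. This gives

$$
\phi(\mu)-\phi(\lambda^{k+1})\le\langle\mu-\lambda^{k+1},\delta^k\rangle+(r-c)\|\delta^k\|^2\qquad\text{for all }\mu\in B. \tag{2.4}
$$

For $\mu=\lambda^k$ the inner product equals $-r\|\delta^k\|^2$, so

$$
\phi(\lambda^{k+1})-\phi(\lambda^k)\ge c\|\delta^k\|^2. \tag{2.5}
$$

Let $t$ end an $m$-run with $m\ge2$. Put $D=\sup_B\phi-\inf_B\phi$, which is finite because $L$ is bounded on $X_0\times B$. Summing (2.5) over $k=t-m,\dots,t-2$ shows that some $j$ in this range has $\|\delta^j\|^2\le D/(c(m-1))$. By (2.5), and then (2.4) with $k=j$ and $\mu=\lambda^t$,

$$
c\|\delta^{t-1}\|^2\le\phi(\lambda^t)-\phi(\lambda^{t-1})\le\phi(\lambda^t)-\phi(\lambda^{j+1})\le2M\|\delta^j\|+r\|\delta^j\|^2 .
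$$

The right side tends to zero as $m\to\infty$, so $\delta^{t_i-1}\to0$. Finally, fix $x$ and $\mu$ in (2.3), put $k=t_i-1$, and pass to the limit along a convergent subsequence of $\{(x^{t_i},\lambda^{t_i})\}$. The result is (2.1). □

## 3. Convergence Analysis

Let $I_k\in\mathcal F^k$ be the event that iteration $k$ is accurate.

**Assumption 3.1.**

(A1) There is $\alpha>0$ such that $\mathbb P(I_k\mid\mathcal F^{k-1})\ge\alpha$ for all $k\ge1$.

(A2) Almost surely, $M:=\sup_k\|\Lambda^k\|$ is finite and $r>2(\kappa_f+\kappa_gM)$. The bound $M$ may be random.

**Remark 3.1.** The hypotheses of [11] imply Assumption 3.1. Condition (H1) gives (A1), and (H4) gives (A2) because $\bar r\ge6\kappa_f+4\kappa_gM$. They also give $\nu\le2\kappa_f/3\le r/9$, so that (H2) forces $\alpha>9/10$.

Part (b) of the next theorem is therefore Theorem 3.2 of [11] for cluster points in probability.

**Theorem 3.1.** *Let Assumption 3.1 hold for Algorithm 1.1.*

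*(a) For each nonrandom infinite set $K\subset\mathbb N$, almost surely $\{(X^k,\Lambda^k)\}_{k\in K}$ has a pathwise cluster point that is a saddle point.*

*(b) Every cluster point in probability of $\{X^k\}$ is almost surely an optimal solution of (1.1).*

*(c) If $\alpha=1$, then almost surely every pathwise cluster point of $\{X^k\}$ is an optimal solution of (1.1).*

*Proof.* By (A1) and the tower property, a fixed block of $m$ consecutive iterations is entirely accurate with conditional probability at least $\alpha^m$, given all earlier iterations. For $N$ fixed disjoint blocks of this length it follows that

$$
\mathbb P(\text{none of the $N$ blocks is entirely accurate})\le(1-\alpha^m)^N. \tag{3.1}
$$

There are infinitely many disjoint blocks $\{t-m,\dots,t-1\}$ with $t\in K$ and $t>m$. Letting $N\to\infty$ in (3.1), we find that almost surely, for every $m$, some $t_m\in K$ ends an $m$-run. The sequence $\{(X^{t_m},\Lambda^{t_m})\}$ is bounded and $t_m\to\infty$, so Lemma 2.2 gives (a).

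If $\bar X$ is a cluster point in probability, then $X^k\to\bar X$ almost surely along some nonrandom infinite set $K$. By (a), $\bar X$ is almost surely the first component of a saddle point. This proves (b).

If $\alpha=1$, then almost surely every $t\ge2$ ends a $(t-1)$-run. Lemma 2.2 and the boundedness of the multipliers give (c). □

**Remark 3.2.** Part (b) does not assert that a cluster point in probability exists, whereas part (a) always has content. For example, (a) shows that on the event where $\{X^k\}$ converges, its limit is almost surely optimal.

## 4. Pathwise Behavior under Different Kinds of Noise

### 4.1. Counterexamples

In the examples, $X_0=[-1,1]$, $p=1$, and the constraint is exact, that is, $G^k=G$. Let $\xi_0,\xi_1,\dots$ be independent copies of a random variable $\xi$ with

$$
\mathbb P(\xi=1)=\alpha\in(0,1),\qquad \mathbb P(\xi=1/2)=\mathbb P(\xi=3/2)=(1-\alpha)/2 .
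$$

**Example 4.1.** Take $F(x,\xi)=-\xi x$ and $G(x)=x$. Then $f(x)=-x$, and the unique solution of (1.1) is $0$. Let $f^k=F(\cdot,\xi_k)$, $\lambda^0=1$ and $r\ge1$. The objective in (1.2) is convex, with derivative $-\xi_k+[\lambda^k+rx]_+$. By induction, with $\xi_{-1}:=1$,

$$
\Lambda^{k+1}=\xi_k,\qquad X^{k+1}=\Delta^k=\frac{\xi_k-\xi_{k-1}}{r}.
$$

The model is exact when $\xi_k=1$. Hence the accuracy conditions in (H1) and (H2) hold with $\beta=\alpha$, for any positive constants $\kappa_f,\mu_\phi$ and any $\kappa_g\in(0,1/2)$. Condition (H3) holds because $G(-1/2)<0$, $\phi_r\le f(0)$, and $\phi_r^k$ is finite. The multipliers are bounded by $M=3/2$, regardless of $r$ and $\alpha$. Choose $r>\max\{1,\bar r\}$, and then $\alpha<1$ with $\alpha^2>r/(\nu+r)$. All of (H1)–(H4) are now satisfied.

Almost surely $(\xi_{k-1},\xi_k)=(1,3/2)$ for infinitely many $k$. Thus the infeasible point $1/(2r)$ is almost surely a pathwise cluster point of $\{X^k\}$. Moreover, $\{\Lambda^k\}$ does not converge, and $\sum_k\|\Delta^k\|^2=\infty$. The last fact contradicts Theorem 3.1 of [11]. Its proof treats $\Delta^k$ as $\mathcal F^{k-1}$-measurable, although $\Delta^k$ depends on the $k$-th model.

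Assuming this measurability would not rescue the pathwise assertion.

**Example 4.2.** Take $F(x,\xi)=x^2-2(\xi-1)x$, $G\equiv-1$, $f^k=F(\cdot,\xi_k)$ and $\lambda^0=0$. As before, (H1)–(H4) hold for suitable $r$ and $\alpha<1$. Now $\Lambda^k=\Delta^k=0$ for all $k$, and $X^{k+1}=\xi_k-1$. The unique solution is $0$, but $\pm1/2$ are almost surely pathwise cluster points.

The next example is deterministic, so the two notions of cluster point coincide.

**Example 4.3.** Take $f(x)=-x$, $G(x)=x$, $r=2$ and $\lambda^0=0$. Consider two choices of models:

(i) $f^k(x)=-2x$ for even $k$, and $f^k=0$ for odd $k$;

(ii) $f^k(x)=-x-x^2/2+1/4$ for all $k$.

Up to constants, the objectives in (1.2) are alternately $-2x+[x]_+^2$ and $(1+x)^2$ in case (i). In case (ii) they are alternately $-x-x^2/2+[x]_+^2$ and $x+x^2/2$. In both cases $(x^{k+1},\lambda^{k+1})$ alternates between $(1,2)$ and $(-1,0)$. Thus $|\delta^k|=1$, and no cluster point is optimal. Since $\nabla\phi_2(\lambda^k)=\delta^k/2$ and $\nabla\phi_2^k(\lambda^k)=\delta^k$, the gradient condition holds at every iteration with $\mu_\phi=1/2$.

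In case (i), every iteration is accurate with $\kappa_f=1$ and $\kappa_g=0$. For exact constraints, the threshold $r>2\kappa_f$ in (A2) is therefore sharp.

In case (ii), the bounds in (H1) hold on $O=(-1.04,1.04)$ with $\kappa_f=0.3$ and $\kappa_g=0.01$. With $M=2$ these values give $\bar r<2=r$. Convexity of the models therefore cannot be dropped, even at the threshold of [11].

### 4.2. A convergent selection of iterates

When $\alpha>1/2$, the pathwise conclusion can be recovered without changing the iteration or knowing which models were accurate. The idea is that the longest accurate run is eventually longer than the longest inaccurate one. Both have at most logarithmic length in the independent case [4]. The threshold $1/2$ is familiar from majority and median estimators; see, for example, [6].

For $x\in X_0$ and integers $m<t\le2^m$, define

$$
R_k(x)=\|\delta^k\|+[f^k(x)-f^k(x^{k+1})]_++\|[G^k(x)]_+\|,\qquad S_m(t)=\max_{t-m\le k<t}R_k(x^t).
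$$

Let $s_m$ be the smallest minimizer of $S_m$. It is determined by the first $2^m$ iterations. We make no claim about the efficiency of this rule.

**Theorem 4.1.** *Let Assumption 3.1 hold with $\alpha>1/2$, as it does under (H1)–(H4). Then almost surely every pathwise cluster point of $\{X^{s_m}\}$ is an optimal solution of (1.1).*

*Proof.* By Theorem 3.1(a), problem (1.1) has a solution $x^*$. Choose $\theta>1$ with $2\alpha^\theta>1$, and put $\ell_m=\lceil\theta m\rceil$.

The probability that some window $\{t-m,\dots,t-1\}$ with $m<t\le2^m$ contains no accurate iteration is at most $2^m(1-\alpha)^m$. By (3.1), the probability that no $t\le2^m$ ends an $\ell_m$-run is at most

$$
\exp\big(-\alpha^{\ell_m}\lfloor(2^m-1)/\ell_m\rfloor\big).
$$

Both bounds are summable in $m$. By the Borel–Cantelli lemma, almost surely for all large $m$, every such window contains an accurate iteration and some $t_m\le2^m$ ends an $\ell_m$-run. Fix a realization with these properties that also satisfies (A2). We shall use twice the following consequence of (2.2): at an accurate iteration, replacing $f^k,G^k$ by $f,G$ changes $R_k(x)$ by at most $(2\kappa_f+\kappa_g)\|\delta^k\|^2$.

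Let $k_m$ attain the maximum in $S_m(t_m)$. Both $t_m$ and $k_m+1$ end runs of length at least $\ell_m-m$, which tends to infinity. By Lemma 2.2 and compactness,

$$
\delta^{k_m}\to0,\qquad f(x^{t_m})\to f(x^*),\qquad f(x^{k_m+1})\to f(x^*),\qquad [G(x^{t_m})]_+\to0 .
$$

Hence $S_m(s_m)\le S_m(t_m)=R_{k_m}(x^{t_m})\to0$.

Now choose an accurate iteration $j_m\in\{s_m-m,\dots,s_m-1\}$. Since $R_{j_m}(x^{s_m})\le S_m(s_m)\to0$, we have $\delta^{j_m}\to0$, $[G(x^{s_m})]_+\to0$, and

$$
f(x^{s_m})\le f(x^{j_m+1})+o(1)\le L(x^*,\lambda^{j_m+1})+o(1)\le f(x^*)+o(1).
$$

The middle inequality is (2.3) with $\mu=0$ and $x=x^*$. Every cluster point of $\{x^{s_m}\}$ is therefore feasible and optimal. □

**Remark 4.1.** No rule based on the observed models can give this conclusion for $\alpha=1/2$. Let $X_0=[-1,1]$, $G^k=G\equiv-1$ and $\lambda^0=0$, and let $f^k(x)=\pm x$ according to independent tosses of a fair coin. Assumption 3.1 holds with $\alpha=1/2$ both for $f(x)=x$ and for $f(x)=-x$. The observations have the same law in the two problems, but the solutions are $-1$ and $1$, respectively.

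## 5. Conclusion

Under Assumption 3.1, which is weaker than the hypotheses of [11], the convergence theorem of [11] holds for cluster points in probability. Its proof needs only a perturbed saddle point inequality and the recurrence of long accurate runs. The pathwise version of that theorem is false, because a single inaccurate model can displace the iterate at any time. Under Assumption 3.1, the pathwise conclusion holds for the whole sequence if $\alpha=1$, and for the selected iterates $X^{s_m}$ if $\alpha>1/2$.
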